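# Modeling SOS2 Constraints and Union Jack Triangulations by Folding

Claude

*Autonomous unpublished manuscript*

**Abstract** Vielma and Nemhauser showed that SOS1 and SOS2 constraints on a simplex, and piecewise linear functions on Union Jack triangulations of fixed dimension, have tight mixed integer formulations with logarithmically many binary variables and extra constraints. We give a short proof of this theorem, with the same sizes and the same tightness. We fold the grid onto a single cell and spend one binary variable on each fold. This treats SOS2 constraints and Union Jack triangulations of every dimension at once, without Gray codes, conflict graphs or facet descriptions. Combined with known sorting networks, the same proof makes the number of binary variables and extra constraints logarithmic in the number of Union Jack simplices, with a constant independent of the dimension.

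## 1 Introduction

Special ordered sets have been a standard tool for modeling piecewise linear functions since the work of Beale and Tomlin [3]. They are disjunctive constraints of the form

$$\lambda\in\bigcup_{t\in I}Q(S_t),\qquad Q(S):=\{\lambda\in\Delta^J:\lambda_v=0\ \ \forall v\notin S\},\tag{1}$$

where the sets $S_t\subset J$ cover a finite set $J$ and $\Delta^J:=\{\lambda\in\mathbb R^J_+:\sum_v\lambda_v\le1\}$. For SOS1 constraints the $S_t$ are the singletons. For SOS2 constraints they are the pairs of consecutive elements of $\{0,\dots,w\}$. For functions of $n$ variables they are the vertex sets of the simplices of a triangulation.

The main theorem of Vielma and Nemhauser [13] formulates (1) with $d$ binary variables, $2d$ extra constraints and no extra continuous variables, where

- $d=\lceil\log_2|J|\rceil$ for SOS1 constraints,
- $d=\lceil\log_2w\rceil$ for SOS2 constraints, and
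- $d=n\lceil\log_2w\rceil+n(n-1)/2$ for the Union Jack triangulation of $[0,w]^n$.

These formulations are *sharp*, meaning that their LP relaxations project onto the convex hull of (1).

The proof in [13] first reduces the problem to finding an independent branching scheme. This reduction, sharpness and the SOS1 case are immediate, and the work lies in the other two schemes. For these, a Gray code is built by induction, the inequalities it induces are checked against the SOS2 condition, they are applied to each coordinate to select a cube, and a second construction selects a simplex in the cube. Later proofs for SOS2 constraints use biclique covers of a conflict graph [6], edge rankings of clique trees [9], or the facets of an embedding polytope [7,11].

Our aim is to replace these steps by one observation, which for SOS2 constraints is the following. For an integer $c$, a set of integers lies in a consecutive pair if and only if it does not have points strictly on both sides of $c$ and its image under $v\mapsto\min\{v,2c-v\}$ lies in a consecutive pair. Imposing the first condition on the support of $\lambda$ costs one binary variable and two inequalities. The map folds $\{0,\dots,2c\}$ onto $\{0,\dots,c\}$, so after $\lceil\log_2w\rceil$ folds only $\{0,1\}$ is left and the second condition is automatic. In higher dimensions we continue by folding along diagonals. We never assign codes to the sets $S_t$ or work out which set a given binary vector selects.

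Folding is an established idea. It underlies the reflected Gray code used in [13], and the closest earlier proof for SOS2 constraints is the recursion of Huchette and Vielma [6], which glues two copies of a smaller biclique cover. Beach, Hildebrand and Huchette [2] approximate $y^2$ using one binary and one continuous variable for each fold of an interval. Our folding maps, and the use of coordinate folds followed by sorting, come from the reflection relations of Kaibel and Pashkovich [8], which generalize constructions of Ben-Tal and Nemirovski [4] and Goemans [5]. Those three papers describe convex sets using extra continuous variables. Our contribution is to apply the folds to the *support* of $\lambda$, where they describe the nonconvex constraint (1) with no such variables.

Section 2 proves the reduction of [13] in the form we need. Section 3 gives the folding argument, and Section 4 deduces the main theorem. These proofs use no outside results. Section 5 improves the bound in high dimensions and covers the variants in [13] that use other codes. Section 6 concludes.

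## 2 Modeling Constraints on the Support

The support of $\lambda\in\Delta^J$ determines whether (1) holds. We describe the permitted supports by signs.

**Definition 1** A real function *splits* a set if it takes both a positive and a negative value on it. Functions $g_1,\dots,g_d:J\to\mathbb R$ form a *sign test* for (1) if a set $S\subset J$ lies in some $S_t$ exactly when no $g_k$ splits $S$.

The following statement and its proof are those of [13, Theorems 4 and 5] in this notation.

**Theorem 1** *If $g_1,\dots,g_d$ is a sign test for* (1), *then*

$$\lambda\in\Delta^J,\qquad \sum_{v:\,g_k(v)>0}\lambda_v\le x_k,\quad \sum_{v:\,g_k(v)<0}\lambda_v\le1-x_k,\quad x_k\in\{0,1\}\qquad\forall k\in\{1,\dots,d\}\tag{2}$$

*is a sharp formulation of* (1).

*Proof* Fix $\lambda\in\Delta^J$. A binary $x_k$ satisfying its two inequalities exists if and only if one of the two sums vanishes, that is, if and only if $g_k$ does not split the support of $\lambda$. Hence (2) is valid. In the LP relaxation we can always set $x_k$ equal to the first sum, so the projection is $\Delta^J$. This is the convex hull of (1), because $0$ and the unit vectors satisfy (1). □

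Theorem 1 covers every independent branching scheme, that is, every family of sets $L_k,R_k\subset J$ with $\bigcup_tQ(S_t)=\bigcap_k\big(Q(L_k)\cup Q(R_k)\big)$. Indeed, the unit vectors show that $L_k\cup R_k=J$, so $g_k=\mathbf 1_{R_k}-\mathbf 1_{L_k}$ is positive exactly outside $L_k$ and negative exactly outside $R_k$. It therefore fails to split $S$ exactly when $S\subset L_k$ or $S\subset R_k$.

*Example 1* Let $B:J\to\{0,1\}^d$ be any injection and let $g_k(v)=2B(v)_k-1$. Any two elements of $J$ are split by some $g_k$, and a singleton is never split. With $d=\lceil\log_2|J|\rceil$ this gives the SOS1 formulation of [13].

## 3 Folding and Sign Tests

Fix a family of subsets of $\mathbb R^n$, called *cells*. A set is *small* if it is contained in a cell.

**Definition 2** A nonconstant affine function $h$ is a *crease* if it splits no cell and the reflection in the hyperplane $h=0$ maps cells to cells. Its *fold* is the map that fixes the half-space $h\le0$ and reflects the half-space $h\ge0$.

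**Theorem 2** *Let $h_1,\dots,h_d$ be creases with folds $\varphi_1,\dots,\varphi_d$. Let $\Phi_k=\varphi_k\circ\dots\circ\varphi_1$, with $\Phi_0$ the identity. If $J\subset\mathbb R^n$ and $\Phi_d(J)$ is small, then a set $S\subset J$ is small if and only if none of the functions $g_k=h_k\circ\Phi_{k-1}$ splits it.*

*Proof* If $g_k$ splits $S$, then $h_k$ splits $\Phi_{k-1}(S)$, which is therefore not small. Otherwise $\Phi_k(S)$ is either $\Phi_{k-1}(S)$ or its mirror image, so one is small exactly when the other is. Hence

$$\Phi_{k-1}(S)\text{ is small}\iff g_k\text{ does not split }S\text{ and }\Phi_k(S)\text{ is small}.$$

Apply this for $k=1,\dots,d$ and note that $\Phi_d(S)\subset\Phi_d(J)$ is small. □

*Example 2* Let the cells be the pairs of consecutive integers and let $J=\{0,\dots,4\}$. Folding at $2$ and then at $1$ gives the following values.

| $v$ | 0 | 1 | 2 | 3 | 4 |
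|---|---|---|---|---|---|
| $g_1(v)=v-2$ | −2 | −1 | 0 | 1 | 2 |
| $\Phi_1(v)$ | 0 | 1 | 2 | 1 | 0 |
| $g_2(v)=\Phi_1(v)-1$ | −1 | 0 | 1 | 0 | −1 |
| $\Phi_2(v)$ | 0 | 1 | 0 | 1 | 0 |

The inequalities in (2) are

$$\lambda_3+\lambda_4\le x_1,\quad\lambda_0+\lambda_1\le1-x_1,\quad\lambda_2\le x_2,\quad\lambda_0+\lambda_4\le1-x_2.$$

After complementing $x_1$, these are (11)–(12) of [13].

## 4 Modeling SOS2 Constraints and Piecewise Linear Functions

From now on, a cell is the set of $n+1$ points visited by a walk in $\mathbb Z^n$ that starts at a point with all coordinates odd and changes each coordinate exactly once, by $\pm1$, in any order. For $J=\{0,\dots,w\}^n$, the cells contained in $J$ are by definition the vertex sets of the simplices of the Union Jack triangulation of $[0,w]^n$ [10]. Each unit cube has one all-odd vertex, so there are $T=w^nn!$ such cells.

We call (1), with these cells as the sets $S_t$, the *Union Jack constraint*. For $n=1$ it is the SOS2 constraint. The next result, together with Example 1, is therefore the main theorem of [13].

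**Theorem 3** *For all integers $n,w\ge1$, the Union Jack constraint has a sharp formulation of the form* (2) *with $d=n\lceil\log_2w\rceil+n(n-1)/2$ binary variables and $2d$ extra constraints.*

*Proof* The functions $v_i-c$ for $c\in\mathbb Z$ and $v_i-v_j$ for $i\ne j$ are creases. Their reflections replace $v_i$ by $2c-v_i$ or exchange $v_i$ and $v_j$, and so map walks of the above kind to walks of the same kind. Along such a walk, $v_i-c$ takes two consecutive integer values. The function $v_i-v_j$ starts even and changes twice by $\pm1$, so it stays within $1$ of an odd integer. Thus neither function splits a cell.

Let $r=\lceil\log_2w\rceil$. For each $i$, fold at $v_i-c$ for $c=2^{r-1},\dots,2,1$. These $nr$ folds map $J$ into $\{0,1\}^n$. The fold at $v_i-v_{i+1}$ puts these two coordinates in nondecreasing order, so the $n(n-1)/2$ folds of bubble sort ($i=1,\dots,m$ for $m=n-1,\dots,1$) then map $\{0,1\}^n$ into the cell

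$$\{(1,1,\dots,1),\ (0,1,\dots,1),\ \dots,\ (0,0,\dots,0)\}.$$

Finally, every nonempty small set $S\subset J$ lies in a cell contained in $J$. Indeed, if a cell containing $S$ leaves $J$ in coordinate $i$, that coordinate takes the values $\{-1,0\}$ or $\{w,w+1\}$ on the cell. Reflection in $v_i=0$ or $v_i=w$, respectively, fixes $S$ and brings the coordinate into range. Hence Theorem 2 gives a sign test of length $d$, and Theorem 1 applies. □

When $w$ is a power of two and $n\le2$, we have $d=\log_2T$ exactly.

To model the graph $z=f(y)$ of a function that is affine on each simplex, we add to (2) the usual equations

$$\sum_{v\in J}\lambda_v=1,\qquad (y,z)=\sum_{v\in J}\lambda_v\,(v,f(v)).$$

The relaxation of (2) permits every $\lambda\in\Delta^J$, so the relaxation of this model projects onto the convex hull of the graph.

*Example 3* For $n=w=2$ the three folds give $g_1=v_1-1$, $g_2=v_2-1$ and $g_3=(v_1\bmod2)-(v_2\bmod2)$. The last function yields

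$$\lambda_{(1,0)}+\lambda_{(1,2)}\le x_3,\qquad\lambda_{(0,1)}+\lambda_{(2,1)}\le1-x_3.$$

After complementing the binary variables we obtain Example 6 of [13]. The separate rule used there to choose a triangle is here one more fold.

## 5 Extension to Sorting Networks and Other Codes

It is noted in [13] that the value of $d$ in Theorem 3 is not $O(\log T)$ when $w$ is fixed and $n$ grows. In our proof the quadratic term comes only from bubble sort.

A *sorting network* of size $s$ is a fixed sequence of $s$ operations $(v_i,v_j)\mapsto(\min\{v_i,v_j\},\max\{v_i,v_j\})$ that sorts every $v\in\mathbb R^n$. Ajtai, Komlós and Szemerédi [1] proved that for some absolute constant $C$ there are sorting networks of size at most $Cn\log_2n$ for all $n$. We use them as Goemans [5] did for the permutahedron.

**Corollary 1** *If there is a sorting network of size $s$ on $n$ inputs, then Theorem 3 holds with $d=n\lceil\log_2w\rceil+s$. In particular, for an absolute constant $C'$ and all $n,w\ge1$, it holds with some $d\le C'\log_2T$.*

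*Proof* Each operation of the network is the fold at a crease $v_i-v_j$, so the network can replace bubble sort. The second claim follows from [1], together with $\lceil\log_2w\rceil\le2\log_2w$ and $n\log_2n\le2\log_2n!$. □

This order is optimal by the counting bound of [6, Proposition 1]. The uniform vectors on two different cells cannot share an assignment of the binary variables, since their midpoint violates (1). Every mixed binary linear formulation therefore needs at least $\log_2T$ binary variables. It was already known that $\lceil\log_2T\rceil$ suffice if each simplex receives its own continuous variables [12]. Corollary 1 adds no continuous variables.

*Example 4* For $n=4$ the pairs $(1,2),(3,4),(1,3),(2,4),(2,3)$ form a sorting network. If $w$ is a power of two we obtain $d=4\log_2w+5=\lceil\log_2T\rceil$, which is optimal and one less than in [13].

The inequalities in [13] may be written with any Gray code, and for $n\ge3$ they compare all pairs of coordinates instead of sorting. Nothing above depends on these variants, but we verify them for completeness. The first half of the proof rephrases the argument of [13, Theorem 3], and we claim no simplification of it.

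Let $B:\{1,\dots,w\}\to\{0,1\}^r$ be injective, with consecutive values differing in one component. Set $B(0)=B(1)$ and $B(w+1)=B(w)$, and let $p(v)\in\{0,1\}^n$ be $v$ reduced modulo $2$.

**Theorem 4** *For every such $B$, the functions*

$$B(v_i)_l+B(v_i+1)_l-1\quad(1\le i\le n,\ 1\le l\le r),\qquad p(v)_j-p(v)_i\quad(1\le i<j\le n)$$

*form a sign test for the Union Jack constraint.*

*Proof* For $0\le a\le w$, the set $E_a=\{B(a),B(a+1)\}$ is a face of the discrete cube $\{0,1\}^r$. Two faces are disjoint exactly when some component is fixed at $0$ on one and at $1$ on the other. By injectivity, $E_a$ and $E_b$ are disjoint exactly when $|a-b|\ge2$. So no function of the first family splits $S$ if and only if $S$ lies in a unit cube of the grid.

No function of the second family splits $S$ if and only if $p(S)$ is a chain in the componentwise order. Every cell lies in a unit cube and is mapped by $p$ to a chain. Conversely, $p$ maps the vertices of any unit cube bijectively onto $\{0,1\}^n$, and the preimage in that cube of a maximal chain is a cell. □

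With this sign test, (2) is formulation (19)–(20) of [13]. For $n=1$ it is their SOS2 formulation (9).

## 6 Conclusions

The logarithmic formulations for SOS2 constraints and Union Jack triangulations follow from one fact: a set lies in a cell exactly when a crease does not split it and its fold lies in a cell. The number of binary variables is the number of folds used to bring the grid onto one cell. Better sorting networks therefore give smaller formulations with no change in the proof.

The argument needs mirror symmetry, so it does not apply to arbitrary triangulations. The constant from [1] is very large, and we make no claim about solution times. We do not know whether the Union Jack constraint on $\{0,1\}^n$ has a sign test of length $(1+o(1))\log_2n!$.

## References

1. Ajtai, M., Komlós, J., Szemerédi, E.: Sorting in $c\log n$ parallel steps. Combinatorica **3**, 1–19 (1983)
2. Beach, B., Hildebrand, R., Huchette, J.: Compact mixed-integer programming formulations in quadratic optimization. arXiv:2011.08823
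3. Beale, E.M.L., Tomlin, J.A.: Special facilities in a general mathematical programming system for non-convex problems using ordered sets of variables. In: J. Lawrence (ed.) OR 69, pp. 447–454. Tavistock Publications (1970)
4. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. **26**, 193–205 (2001)
5. Goemans, M.X.: Smallest compact formulation for the permutahedron. Math. Program. **153**, 5–11 (2015)
6. Huchette, J., Vielma, J.P.: A combinatorial approach for small and strong formulations of disjunctive constraints. Math. Oper. Res. **44**(3) (2019). arXiv:1607.04803
7. Huchette, J., Vielma, J.P.: A geometric way to build strong mixed-integer programming formulations. Oper. Res. Lett. **47**, 601–606 (2019)
8. Kaibel, V., Pashkovich, K.: Constructing extended formulations from reflection relations. In: IPCO 2011. Springer (2011). arXiv:1011.3597
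9. Lyu, B., Hicks, I.V.: Maximal clique and edge-ranking bounds of biclique cover number. arXiv:2302.12775
10. Todd, M.J.: Union Jack triangulations. In: S. Karamardian (ed.) Fixed Points: Algorithms and Applications, pp. 315–336. Academic Press (1977)
11. Vielma, J.P.: Embedding formulations and complexity for unions of polyhedra. Manage. Sci. **64**(10) (2018). arXiv:1506.01417
12. Vielma, J.P., Ahmed, S., Nemhauser, G.L.: Mixed-integer models for nonseparable piecewise-linear optimization: unifying framework and extensions. Oper. Res. **58**, 303–315 (2010)
13. Vielma, J.P., Nemhauser, G.L.: Modeling disjunctive constraints with a logarithmic number of binary variables and constraints. Math. Program. **128**, 49–72 (2011). Statement and equation numbers refer to the manuscript version.
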